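# How Severe Can Braess's Paradox Be on a Given Network? Zigzags and Fractional Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-commodity selfish routing with continuous, non-decreasing latencies. The Braess ratio of a directed graph is the largest factor by which removing edges can lower the equilibrium latency. It is known to exceed 1 exactly when the graph contains the Wheatstone network; we investigate its actual value. We first consider *aligned* instances, which include all those where every edge used after the removal was also used before. On every directed graph, their worst ratio is an integer, equal to the order of the largest subgraph of a kind that we call a *zigzag*. For each threshold, this gives finitely many forbidden subgraphs and, on acyclic graphs, a polynomial-time test. We then show that unrestricted instances behave differently, already on acyclic graphs. The Braess ratio is always rational, but every rational number in $[0,1)$ occurs as its fractional part. Moreover, it can exceed the order of the largest zigzag by a polynomially growing factor.

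## 1 Introduction

Closing a road can make every driver faster. Since Braess observed this [2], much work has gone into understanding which features of a network are responsible. Roughgarden [15] asked for a description of the *vulnerable* graphs, those on which the paradox occurs for some demand and some latencies.

The answer involves a single graph, the Wheatstone network, with edges $s\to a$, $s\to b$, $a\to b$, $a\to t$ and $b\to t$. A graph is vulnerable if and only if it contains a subdivision of this network, attached to the source and the sink by disjoint paths. This is due to Milchtaich [14] for undirected graphs, to Chen, Diao and Hu [6] for irredundant directed graphs, and to Cenciarelli, Gorla and Salvo [3,4] for all directed graphs. In [3] it is also shown that an acyclic graph is vulnerable exactly when it is *edge-weak*, that is, when greedily saturating paths can miss a maximum flow. Later work gives faster and dynamic tests [9,13], and characterizes immunity in other models [5,7].

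These results say whether the paradox can occur, but not how harmful it can be. To see what a quantitative answer might look like, consider the *Braess graphs* of [15]. The graph $B_k$ has vertices $s=a_0,a_1,\dots,a_{k-1}$ and $b_1,\dots,b_{k-1},b_k=t$, and three kinds of edges:

- *steps* $a_{i-1}\to b_i$, for $1\le i\le k$;
- *bridges* $a_i\to b_i$, for $1\le i<k$;
- *access edges* $s\to a_i$ and $b_i\to t$, for $1\le i<k$.

Thus $B_1$ is an edge and $B_2$ is the Wheatstone network. For suitable latencies, removing the bridges of $B_k$ lowers the equilibrium latency by a factor $k$, one unit for each forward edge of
$$s\to b_1\leftarrow a_1\to b_2\leftarrow\cdots\leftarrow a_{k-1}\to t .$$
The general upper bounds count forward stretches of a similar alternating path. They give $\lfloor n/2\rfloor$ on $n$ vertices [15], and $j+1$ when $j$ edges are removed [12]. Both are tight over all graphs, but may be far from the truth on a given one.

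This suggests that the worst ratio on a given graph is an integer, which can be read off its largest Braess-like subgraph. We prove that this is right for a broad class of instances and wrong in general. Our contributions are the following.

1. In Section 2, we express the Braess ratio $\beta(G)$ without reference to latency functions. It follows that $\beta(G)$ is attained and rational.

2. In Section 3, we prove that the worst ratio of an *aligned* instance on $G$ equals the largest order $z(G)$ of a zigzag in $G$. For every $k$, the property $z(G)\ge k$ is characterized by finitely many subgraphs, up to subdivision, and is decidable in polynomial time on acyclic graphs. The case $k=2$ is vulnerability.

3. In Section 4, we show that $\beta(G)$ need not be an integer. For every $q\ge2$, all sufficiently large multiples of $1/q$ are Braess ratios of acyclic graphs.

4. In Section 5, we compare the two quantities. There are acyclic graphs with $z<5\cdot4^n$ and $\beta\ge5^n$, so zigzags do not determine the Braess ratio even up to a constant factor. We also extend to every value of $z$ the fact that invulnerable acyclic graphs are not edge-weak.

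We do not obtain a forbidden-subgraph characterization of the unrestricted ratio. The main text gives the ideas, and complete proofs are in the Appendix.

## 2 Inefficiency in Traffic Networks: The Braess Ratio

A *graph* is a finite directed multigraph with a source $s$ and a sink $t\ne s$, in which every vertex lies on a directed walk from $s$ to $t$. Paths are directed. A *route* is a simple path from $s$ to $t$ in the underlying undirected graph; it traverses each of its edges either *forward* or *backward*. For a function $\pi$ on the vertices and an edge $e=u\to v$, we write $\Delta_e\pi=\pi(v)-\pi(u)$.

A *flow* $f$ assigns non-negative reals to the edges and is conserved outside $s$ and $t$. Its *value* $|f|\ge0$ is the net outflow of $s$. It *uses* the edges with $f_e>0$, which form its *support*.

Each edge has a continuous, non-decreasing latency $l_e:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. The *travel time* $D(v)$ under $f$ is the distance from $s$ to $v$ for the lengths $l_e(f_e)$. The flow is a *Wardrop flow* if $l_e(f_e)=\Delta_eD$ on every edge it uses. For every $r>0$ there is a Wardrop flow of value $r$ with acyclic support, and $L(G,r,l)=D(t)$ does not depend on the Wardrop flow chosen [1,15].

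**Definition 1.** An *instance* on $G$ consists of a demand $r>0$, latencies $l$, and a subgraph $H$ that contains an $st$-path and has $L(H,r,l)>0$. Its *ratio* is $L(G,r,l)/L(H,r,l)$. The *Braess ratio* $\beta(G)$ is the supremum of the ratios of all instances on $G$.

An instance evaluates each latency at only two points, so the latencies can be eliminated. In the next definition, $f$ and $d$ stand for the flow and the travel times in $G$, while $g$ and $p$ stand for those in $H$.

**Definition 2.** A *witness* consists of flows $f,g$ with $|g|>|f|$ and real functions $d,p$ on the vertices such that, for every edge $e$:

- **(W1)** if $f_e>0$ then $\Delta_ed\ge0$, and if $g_e>0$ then $\Delta_ep\ge0$;
- **(W2)** if $g_e>f_e$ then $\Delta_ed\le\Delta_ep$;
- **(W3)** if $f_e\ge g_e>0$ then $\Delta_ed\ge\Delta_ep$.

It is *normal* if $d(s)=p(s)=0$ and $p(t)=1$. Its *ratio* is then $d(t)$.

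**Theorem 1.** *The number $\beta(G)$ is the maximum ratio of a normal witness on $G$. It is rational and is attained by an instance.*

Once we fix, for every edge, which of $f_e,g_e$ are positive and which is larger, the best $d$ and $p$ solve a linear program with integer coefficients. The question is whether the best of these programs has an integer optimum.

## 3 Aligned Instances: Zigzags

An edge $u\to v$ is *retrograde* for a Wardrop flow if the travel time to $v$ is strictly smaller than the travel time to $u$. Vertices that are unreachable in $H$ have infinite travel time there.

**Definition 3.** An instance is *aligned* if there are Wardrop flows of value $r$ in $G$ and in $H$, with acyclic supports, such that at least one of them uses no edge that is retrograde for the other.

An edge is never retrograde for a Wardrop flow that uses it. Hence an instance is aligned whenever opening the additional roads leaves all the previously used roads in use. For an instance not to be aligned, each of the two equilibria must send traffic along an edge that, for the other one, leads back towards the source.

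The next definition isolates what matters in $B_k$.

**Definition 4.** A *zigzag of order $k\ge1$* in $G$ consists of:

- a route $Q$;
- $k$ forward edges of $Q$, called *steps*, whose removal splits $Q$ into consecutive parts $Q_0,\dots,Q_k$;
- an acyclic union $H$ of $st$-paths that contains all forward edges of $Q$.

We require that:

- **(Z1)** no path of $H$ contains two steps;
- **(Z2)** for $i<j$, no path of $H\cup Q$ leads from $Q_j$ to $Q_i$.

We write $z(G)$ for the largest order of a zigzag in $G$.

In $B_k$, take the route displayed in the Introduction and let $H$ consist of all edges except the bridges. Note that a zigzag of order $k$ gives one of every smaller order, by declaring fewer edges to be steps.

**Theorem 2.** *For every graph $G$, the maximum ratio of an aligned instance on $G$ is $z(G)$.*

For the upper bound, we start from the alternating route of [12,15]. A shortest-path computation replaces it by a route along which a suitable potential never decreases. We then cut the travel times of $H$ at a single threshold, and take the forward edges crossing it as steps. For the lower bound, we move this cut until it can be realized by latency functions.

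The definition of a zigzag puts no bound on how often $Q$ changes direction or meets $H$. Nevertheless, zigzags of bounded complexity suffice.

**Theorem 3.** *For every $k\ge1$ there is a finite set $\mathcal Z_k$ of graphs such that the following are equivalent for every graph $G$:*

1. *some aligned instance on $G$ has ratio greater than $k-1$;*
2. *some aligned instance on $G$ has ratio at least $k$;*
3. *$G$ contains a subdivision of a member of $\mathcal Z_k$, with source $s$ and sink $t$.*

*For fixed $k$, these conditions can be checked in polynomial time when $G$ is acyclic.*

A subdivided Wheatstone network attached to $s$ and $t$ is a zigzag of order 2. So, by [3,4], the conditions for $k=2$ are equivalent to vulnerability: every vulnerable graph already admits an aligned paradox.

## 4 Unrestricted Instances: Fractional Ratios

Fix $q\ge2$, and put $b=q-1$ and $M=q+12$. To *replace* an edge $u\to v$ by a graph is to delete the edge and insert a copy of the graph with source $u$ and sink $v$. The acyclic graph $F_q$ is obtained from the following skeleton on 14 vertices.

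| Kind | Edges | Replaced by |
|---|---|---|
| large | $s\to b_1,\ a_1\to b_2,\ a_2\to b_3,\ a_3\to t$ | $B_M$ |
| medium | $v\to x$ | $B_b$ |
| inner | $w\to u,\ u\to v$ | (kept) |
| bridge | $a_1\to b_1$; $\ w\to y\to v\to b_2$; $\ a_2\to u\to z\to x$; $\ a_3\to b_3$ | (kept) |
| access | $s\to a_1,\ s\to a_2,\ s\to w,\ s\to z\to a_3$; $\ b_1\to y\to t,\ b_2\to t,\ b_3\to t,\ x\to t$ | (kept) |

**Theorem 4.** $\beta(F_q)=4M+1-\dfrac1q$.

The four large edges contribute $4M$. The path $w\to u\to v\to x$ would be one more step, but it meets the bridge that follows it at $u$, and only afterwards the bridge that precedes it at $v$. Travel time in $G$ must therefore climb the same interval twice, once on $w\to u$ and once on $v\to x$. The two climbs share one unit of travel time in $H$, which gives a gain of
$$\max_{0\le\theta\le1}\min\{\theta,\ b(1-\theta)\}=1-\frac1q .$$
One climb can be avoided by letting the flow of $H$ use $y\to v$ or $u\to z$. This costs at least as much on a large edge as it gains.

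Braess ratios of acyclic graphs can also be added, by replacing the two steps of the Wheatstone network. This gives every fractional part.

**Theorem 5.** *The set of Braess ratios of acyclic graphs is closed under addition. It contains every positive integer and, for every $q\ge2$, every multiple of $1/q$ that is at least $30q^2$.*

In particular, for every $\varepsilon>0$, every sufficiently large real number is within $\varepsilon$ of a Braess ratio.

## 5 Comparing the Braess Ratio, Zigzags, and Edge-Weakness

By Theorem 2 we have $z(G)\le\beta(G)$, and by Theorem 4 the inequality can be strict. The difference is more than a matter of rounding.

Modify $B_5$ by means of two new vertices $x$ and $y$:

- the bridge $a_2\to b_2$ becomes $a_2\to y\to x\to b_2$;
- the edge $b_1\to t$ becomes $b_1\to y\to t$;
- the edge $s\to a_4$ is deleted, and $a_3\to x\to a_4$ is added.

Call the resulting acyclic graph $K$. Let $G_0$ be a single edge, and obtain $G_{n+1}$ from $K$ by replacing each of its five steps by $G_n$.

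**Theorem 6.** *For every $n\ge0$, we have $\beta(G_n)\ge5^n$ and $z(G_n)<5\cdot4^n$. Hence $\beta(G_n)>(z(G_n)/5)^{\log_45}$.*

To profit from all five steps, the two equilibria must enter $x$ by different edges, each retrograde for the other. An aligned instance loses one step at every level of the recursion.

Zigzags also control the inefficiency of flow networks considered in [3]. Below, we identify a path with the unit flow along it.

**Theorem 7.** *Let $G$ be acyclic, with finite edge capacities, and let $f$ be a feasible flow that is not maximum. Then there are $j\le z(G)$, a number $\delta>0$ and $st$-paths $P_1,\dots,P_j,R_1,\dots,R_{j-1}$ such that*
$$f+\delta\,(P_1+\dots+P_j-R_1-\dots-R_{j-1})$$
*is feasible.*

For $z(G)=1$, this says that $G$ is not edge-weak. In general, on an acyclic graph with Braess ratio below $k+1$, every non-maximum flow can be increased by exchanging at most $k-1$ paths for at most $k$.

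## 6 Conclusion

The Wheatstone characterization of vulnerability extends exactly to every degree of severity, provided the two equilibria are aligned. Without alignment a second mechanism appears, in which the equilibria reach a common vertex from opposite directions in time. It creates no new vulnerable graphs. However, it produces fractional ratios, and it can dominate the first mechanism by an unbounded factor.

Three questions remain open here. Are there only finitely many Braess ratios below each bound? What is the smallest non-integer ratio, if there is a smallest one? Does $\beta(G)=z(G)$ hold when $G$ can be drawn in the plane with $s$ and $t$ on a common face?

## A Proofs

A function $\pi$ on the vertices is *monotone* on a set of edges if $\Delta_e\pi\ge0$ for each of them. For a route $Q$, let $\chi_Q$ be $+1$ on its forward edges, $-1$ on its backward edges and $0$ elsewhere.

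### A.1 Proofs of Section 2

The first lemma is the alternating-path argument of [12,15].

**Lemma 1.** *Every witness has an* alternating route, *that is, a route with $g_e>f_e$ on its forward edges and $f_e>g_e$ on its backward edges. For every such route,*
$$d(t)-d(s)\ \le\sum_{e\text{ forward}}\Delta_ep\ \le\ (|V|-1)\,(p(t)-p(s)).$$

*Proof.* Reverse the edges on which $g-f$ is negative. This gives a flow of positive value, whose support contains a simple $st$-path. The first inequality follows from (W2) on forward edges and (W1) on backward edges. Every edge used by $g$ lies on a cycle or on an $st$-path of the support of $g$, where $p$ is monotone. So $\Delta_ep\le p(t)-p(s)$, which gives the second inequality. ∎

**Proof of Theorem 1.**

*(From instances to witnesses.)* Let $f$ and $g$ be Wardrop flows of value $r$ in $G$ and $H$, with acyclic supports. Let $d$ be the travel time in $G$. Let $p$ be the minimum of $L(H,r,l)$ and the travel time in $H$. Then $\Delta_ep=l_e(g_e)$ on the support of $g$. Also $\Delta_ed\le l_e(f_e)$ everywhere, with equality on the support of $f$. This gives (W1).

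Since latencies are non-decreasing, $\Delta_ed\le\Delta_ep$ whenever $g_e\ge f_e$ and $g_e>0$. Likewise $\Delta_ed\ge\Delta_ep$ whenever $f_e>g_e>0$. Multiplying $g$ by $1+\varepsilon$, for small $\varepsilon>0$, therefore gives a witness. Dividing $d$ and $p$ by $L(H,r,l)$ makes it normal, with the ratio of the instance.

Before this division, the construction does not need $L(H,r,l)>0$. By Lemma 1, it also shows that $L(H,r,l)=0$ implies $L(G,r,l)=0$.

*(From witnesses to instances.)* Take a normal witness. Ratio 1 is attained with $H=G$, so assume $d(t)>1$. Then $|f|>0$. Indeed, otherwise $f$ is a circulation and $\Delta_ed=0$ on its support, so that $\Delta_ed\le\Delta_ep$ along any $st$-path used by $g$.

Multiply $g$ by $1-\varepsilon$, for small $\varepsilon>0$. We still have a witness, and no edge has $f_e=g_e>0$. Define $l_e$ as follows.

- If $f_e,g_e>0$, take a continuous non-decreasing non-negative function with $l_e(f_e)=\Delta_ed$ and $l_e(g_e)=\Delta_ep$. It exists by (W1)–(W3).
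- If only $f_e$ is positive, take the constant $\Delta_ed$.
- If only $g_e$ is positive, take the constant $\Delta_ep$.
- Otherwise, take the constant $\max(0,\Delta_ed)$.

Now $l_e(f_e)\ge\Delta_ed$ everywhere, with equality on the support of $f$. Cycles in this support have latency zero, so they can be cancelled without changing any latency. Hence $L(G,|f|,l)=d(t)$. In the same way, $L(H,|g|,l)=1$, where $H$ is the support of $g$.

Equilibrium latency is non-decreasing in the demand [11,12]. Indeed, for Wardrop flows $h,h'$ in the same graph, with latencies $L,L'$,
$$0\le\sum_e\big(l_e(h_e)-l_e(h'_e)\big)(h_e-h'_e)\le(|h|-|h'|)(L-L').$$
Thus $0<L(H,|f|,l)\le1$, and the instance $(|f|,l,H)$ has ratio at least $d(t)$.

*(Rationality.)* The signs of $f_e$, $g_e$ and $g_e-f_e$ form finitely many patterns. For each pattern realized by a normal witness, maximizing $d(t)$ is a feasible linear program with integer coefficients. It is bounded by Lemma 1, so its maximum exists and is rational. ∎

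By rescaling, or by Lemma 1 when $p(t)=p(s)$, every witness on $G$ satisfies
$$d(t)-d(s)\le\beta(G)\,(p(t)-p(s)).\tag{1}$$

### A.2 Proofs of Section 3

Call a witness *aligned* if both $d$ and $p$ are monotone on the support of one of its two flows. The first construction in the proof of Theorem 1 turns an aligned instance into an aligned witness whose flows have acyclic supports.

**Lemma 2.** *If $G$ has a normal aligned witness of ratio $\lambda$ whose flows have acyclic supports, then $z(G)\ge\lambda$.*

*Proof.* Assume $\lambda>1$. Let $\varphi\in\{f,g\}$ be a flow on whose support both potentials are monotone. Let $F$ be the union of the supports of $f$ and $\varphi$, so that $d$ is monotone on $F$.

Fix an alternating route and form an auxiliary digraph with two kinds of arcs:

- each forward edge $e$ of the route, with length $\Delta_ep\ge0$;
- the reverse of each edge of $F$, with length 0.

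Let $d'$ be the distance from $s$ in this digraph. It is finite at $t$, and hence at all endpoints of edges of $F$. It is monotone on $F$. Along every arc, $d$ increases by at most the length of the arc, so $d'(t)\ge\lambda$.

A simple shortest path from $s$ to $t$ defines a route $Q$ of $G$. On its forward edges $\Delta_ed'=\Delta_ep$, and on its backward edges $\Delta_ed'=0$. In particular, $d'$ never decreases along $Q$.

The forward edges $u\to v$ of $Q$ are used by $g$. Their intervals $(p(u),p(v))$ therefore lie in $[0,1]$, and they have total length at least $\lambda$. Some $\theta$ belongs to at least $\lambda$ of these intervals. Declare the corresponding edges to be steps.

Let $H$ consist of the support of $\varphi$ and the forward edges of $Q$. Every edge of $H$ lies on an $st$-walk in $H$. This is immediate for $\varphi=g$. For $\varphi=f$, each maximal forward stretch of $Q$ starts at $s$ or at a vertex of the support of $f$, and ends at $t$ or at such a vertex.

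Since $p$ is monotone on $H$, no path of $H$ crosses $\theta$ twice, which is (Z1). The function $d'$ is monotone on $H\cup Q$ and strictly increases across each step, which gives (Z2).

It remains to make $H$ acyclic. Suppose a forward edge of $Q$ lies on a cycle of $H$. Then $d'$ is constant on the cycle. Replace the edge in $Q$ by the rest of the cycle, traversed backward, and remove closed subwalks. No step is lost, because $d'$ is constant on every closed subwalk. The number of forward edges decreases, and the arguments for (Z1) and (Z2) still apply.

Eventually no forward edge lies on a cycle of $H$. Take a flow with support $H$ and cancel its cycles. Its new support is an acyclic union of $st$-paths that contains every forward edge. ∎

In a zigzag, the *level* of a vertex $v$ of $H\cup Q$ is the largest $i$ such that $v$ is reachable from $Q_i$ in $H\cup Q$. Levels are monotone on $H\cup Q$. By (Z2), all vertices of $Q_i$ have level $i$.

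**Lemma 3.** *If $G$ has a zigzag of order $k$, then it has a normal aligned witness of ratio $k$, and an aligned instance of ratio at least $k$.*

*Proof.* Let $d$ be the level, extended by 0 outside $H\cup Q$. Call an edge of $H$ *cuttable* if it is a forward edge of $Q$ or has $\Delta_ed\ge1$. Define two sets of vertices:

- $S$ contains those from which the tail of a step is reachable in $H$;
- $T$ contains those reachable in $H$ from a vertex outside $S$ that is the head of a cuttable edge.

These sets are disjoint, $s\in S$, and no edge of $H$ leaves $T$. By (Z1) and acyclicity, the head of each step is in $T$. Hence $t\in T$.

Obtain $H'$ from $H$ by deleting the non-cuttable edges that enter $T$ from outside. We claim that every forward edge of $Q$ lies on an $st$-path of $H'$.

First, every vertex other than $s$ keeps an incoming edge, because a vertex of $T$ is the head of a cuttable edge or has a predecessor in $T$. By acyclicity, all vertices remain reachable from $s$. Second, the head of a forward edge lies in $S\cup T$. From $T$ one reaches $t$ within $T$. From $S$ one reaches the tail of a step within $S$, and then enters $T$ by that step. This proves the claim.

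Choose one such path for each forward edge, and let $g$ be twice their sum. Put $f=g-\chi_Q$, and let $p$ be the indicator function of $T$. Then $f$ is a flow with $|f|=|g|-1$. Its support contains that of $g$ and is contained in $H\cup Q$. So (W1) holds, and both potentials are monotone on the support of $g$.

The edges with $g_e>f_e$ are the forward edges of $Q$. On steps we have $\Delta_ed=\Delta_ep=1$, and on the other forward edges $\Delta_ed=0\le\Delta_ep$. This is (W2). Any other edge used by $g$ with $\Delta_ep=1$ is cuttable, so it has $\Delta_ed\ge1$. This is (W3). We have a normal aligned witness of ratio $k$.

Apply the second construction in the proof of Theorem 1. Every vertex of the support of $g$ is reached from $s$ along edges with $l_e(f_e)=\Delta_ed$, so its travel time in $G$ is $d$. No edge of the retained subgraph is then retrograde in $G$, and the instance is aligned. ∎

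**Proof of Theorem 2.** Combine Lemmas 2 and 3. ∎

A *run* of a route is a maximal sequence of consecutive forward edges. We shall use the following observation. In a zigzag, replace a portion of $Q_i$ by a walk with the same ends in the underlying graph of $H\cup Q$. Suppose that the walk stays in level $i$ and that its forward edges belong to $H$. After removing closed subwalks, we again have a zigzag with the same steps. Removing closed subwalks does not increase the number of runs.

**Lemma 4.** *If $G$ has a zigzag of order $k$, then it has one with at most $2k^2$ runs.*

*Proof.* Choose a zigzag of order $k$ with the fewest runs. Let $\sigma$ be a run that contains no step, say within $Q_i$. Let $U$ be the set of vertices that can reach, in $H\cup Q$, the initial part of $Q$ ending at the first vertex of $\sigma$.

No vertex of $Q$ at or after the last vertex of $\sigma$ belongs to $U$. Otherwise, the path showing that it does would stay in level $i$. Traversing that path backward would bypass $\sigma$ and reduce the number of runs.

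Since $U$ is closed under predecessors, it meets $\sigma$ in a proper initial segment. Let $e_\sigma$ be the edge of $\sigma$ that leaves $U$. Then no path of $H\cup Q$ leads from the part of $Q$ after $e_\sigma$ to the part before it.

Let $\sigma'$ be a later run without steps in the same $Q_i$. A path of $H$ containing both $e_\sigma$ and $e_{\sigma'}$ would have to visit them in this order, and would stay in level $i$ between them. Following it would merge the two runs. So no such path exists.

Suppose that $Q_i$ contains $k$ runs without steps, and take $k$ consecutive ones. By the above, their edges $e_\sigma$ are the steps of a new zigzag on the same $Q$ and $H$. In it, replace the first part of the route by a path of $H$ from $s$, and the last part by a path of $H$ to $t$. These paths stay in the new levels $0$ and $k$. The result has at most $k$ runs, whereas $Q$ had at least $k+1$. This is a contradiction.

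Thus there are at most $k+(k+1)(k-1)\le2k^2$ runs. ∎

**Proof of Theorem 3.** By Theorem 2, conditions 1 and 2 both say that $z(G)\ge k$. Take a zigzag of order $k$ with $m\le2k^2$ runs, and keep its levels fixed for the rest of the proof.

We first prune $H$. Start from the runs together with $s$ and $t$. From the first vertex of each run, unless it is $s$, follow edges of $H$ backward until a vertex already present is met, and add these edges. Proceed likewise forward from the last vertex of each run, unless it is $t$.

In the resulting acyclic graph $H_0$, every inner vertex has an incoming and an outgoing edge. So $H_0$ is a union of $st$-paths and can take the place of $H$. Its cyclomatic number is at most $2m$.

Call an edge *flat* if its ends have the same level. A *flat component* is a component of the undirected graph formed by the vertices and the flat edges of $H_0$. The graph $H_0$ is a union of at most $3m$ directed paths, and each of them meets at most $k+1$ flat components. Hence there are at most $3m(k+1)$ flat components.

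If $Q$ leaves $H_0$ and returns to a flat component that it has already visited, reroute it inside that component. This decreases the number of edges of $Q$ outside $H_0$. When no such rerouting is possible, these edges form at most $3m(k+1)$ paths that meet $H_0$ only at their ends. Each is a directed path, since $Q$ traverses all its edges backward.

Therefore $H_0\cup Q$ is connected and has cyclomatic number $O(k^3)$. Each of its inner vertices has an incoming and an outgoing edge. Suppressing the inner vertices of degree two leaves a graph with $O(k^3)$ edges.

Subdividing edges and suppressing such vertices preserve zigzags. Indeed, a route traverses a subdivided edge entirely, and at most one of its pieces is a step. So we may take for $\mathcal Z_k$ all graphs within this size bound that have a zigzag of order $k$.

Finally, for every fixed pattern, deciding whether an acyclic graph contains a subdivision of it with prescribed branch vertices takes polynomial time [10]. It suffices to try all members of $\mathcal Z_k$ and all placements of their vertices. ∎

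### A.3 Proofs of Section 4

**Replacing edges.** Let $G$ be obtained from an acyclic skeleton by replacing each edge $e$ by an acyclic graph $A_e$, possibly a single edge. A normal witness on $G$ induces flows and potentials on the skeleton. They satisfy (W1), and $0\le p\le1$ at the vertices visited by $g$.

If $g_e>f_e$, the restriction to $A_e$ is a witness, so (1) gives $\Delta_ed\le\beta(A_e)\Delta_ep$. As in Lemma 1, the skeleton has an alternating route, and along it
$$d(t)\le\sum_{e\text{ forward}}\beta(A_e)\,\Delta_ep.\tag{2}$$

Conversely, witnesses on the replaced edges can be glued to flows and potentials that satisfy (W1)–(W3) on the other edges. The flow values and the potentials at the terminals must match. For this purpose, we may multiply both flows of a witness by a positive constant, multiply both potentials by a positive constant, and shift each potential.

**The Braess graphs** [15]. A route of $B_k$ has at most $2k-1$ edges, and hence at most $k$ runs. In a normal witness each run contributes at most 1 in Lemma 1, so $\beta(B_k)\le k$.

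For equality, put $p(a_i)=0$, $p(b_i)=1$ and $d(a_i)=d(b_i)=i$. Let $g$ send one unit through each step, and let $f$ send one unit through each bridge, both by way of the access edges. This is a normal witness of ratio $k$, with $|g|=k$ and $|f|=k-1$.

**Proof of Theorem 4.** Put $\gamma=b/(b+1)=1-1/q$. The skeleton is acyclic, with topological order
$$s,a_1,a_2,w,b_1,y,u,v,z,x,b_2,a_3,b_3,t .$$

*(Lower bound.)* Set $p=0$ on $s,a_1,a_2,a_3,w,z$. Set $p=1$ on $t,b_1,b_2,b_3,x,y$, and $p(u)=p(v)=\gamma$. Define $d$ as follows.

| Vertices | $s$ | $a_1,b_1$ | $w,y,v,b_2$ | $a_2,u,z,x$ | $a_3,b_3$ | $t$ |
|---|---|---|---|---|---|---|
| $d$ | $0$ | $M$ | $2M$ | $2M+\gamma$ | $3M+\gamma$ | $4M+\gamma$ |

Define the flows by their values on paths.

| Paths | $g$ | $f$ |
|---|---|---|
| $s\,b_1\,y\,t$; $\ s\,a_1\,b_2\,t$; $\ s\,a_2\,b_3\,t$; $\ s\,z\,a_3\,t$ | $M$ each | $M-1$ each |
| $s\,a_1\,b_1\,y\,t$; $\ s\,w\,y\,v\,b_2\,t$; $\ s\,a_2\,u\,z\,x\,t$; $\ s\,z\,a_3\,b_3\,t$ | $0$ | $1$ each |
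| $s\,w\,u\,v\,x\,t$ | $b$ | $0$ |
| $s\,w\,y\,v\,x\,t$ | $0$ | $b-1$ |

Then $|g|=4M+b=|f|+1$. We check the five kinds of edges.

- Large edges have $(g_e,f_e)=(M,M-1)$, $\Delta_ep=1$ and $\Delta_ed=M$. They carry the witness of $B_M$.
- The medium edge has $(g_e,f_e)=(b,b-1)$ and $\Delta_ed=\gamma=b\,\Delta_ep$. It carries the witness of $B_b$, with rescaled potentials.
- Inner edges have $f_e=0$, $\Delta_ep\ge0$ and $\Delta_ed\le\Delta_ep$.
- Bridge edges have $g_e=0$ and $\Delta_ed=0$.
- Access edges have $f_e=g_e$ and $\Delta_ep=0\le\Delta_ed$.

We obtain a normal witness of ratio $4M+\gamma$.

*(Upper bound.)* Take a normal witness of ratio $\lambda>4M$ and work on the skeleton. Write $c=g-f$.

A route has at most 13 edges, and $3M+b+13=4M$. By (2), an alternating route must traverse all four large edges forward. By inspecting the neighbors of $a_1,b_2,a_2,b_3$, we see that it has the form
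$$s\to b_1\leftarrow a_1\to b_2\leftarrow v\ \cdots\ u\leftarrow a_2\to b_3\leftarrow a_3\to t .$$
Its two ends give
$$d(v)\le d(b_2)\le M\,p(b_1)+M,\qquad \lambda-M-M(1-p(a_3))\le d(a_2)\le d(u).$$
In particular $d(b_2)\le2M<d(a_2)$. With $\Gamma=d(u)-d(v)$, we get
$$\lambda\le4M+\Gamma-M(1-p(b_1))-M\,p(a_3).\tag{3}$$
Since $g$ uses the first and last large edges, it also uses $b_1\to y$ and $z\to a_3$. Hence
$$p(b_1)\le p(y),\qquad p(z)\le p(a_3).\tag{4}$$

We have $\Gamma>0$, so $f_{uv}=0$. The flow $f$ uses $v\to b_2$ and $a_2\to u$, and therefore also $y\to v$ and $u\to z$. Thus $d(y)\le d(v)$ and $d(u)\le d(z)$.

It follows that each of $s\to a_2$, $s\to z$, $b_2\to t$ and $y\to t$ has $\Delta_ed>1$, and so $c_e\le0$ by (W2). Consider the set $\{s,a_1,b_1,b_2,w,y,v\}$. The only other edges leaving it are $w\to u$ and $v\to x$, and the only edge entering it is $u\to v$. Since $|g|>|f|$,
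$$c_{wu}+c_{vx}>g_{uv}.\tag{5}$$

*Claim 1. If $c_{wu}>0$, then $\Gamma\le p(u)$, $g_{uv}>0$ and $c_{vx}>0$.*

We cannot have $c_{sw}>0$, for then $d(u)\le2$. By conservation at $w$, we get $c_{wy}<0$. So $f$ uses $w\to y$, and $d(w)\le d(y)\le d(v)$. Consequently
$$\Gamma\le d(u)-d(w)\le p(u).$$
If $g$ used $u\to z$, then (4) would give $\Gamma\le p(a_3)$, and (3) would give $\lambda\le4M$. So $g_{uz}=0$, and $g_{uv}\ge g_{wu}\ge c_{wu}>0$. Now (5) yields $c_{vx}>0$.

*Claim 2. If $c_{vx}>0$, then $\Gamma\le b(1-p(v))$ and $c_{wu}>0$.*

We cannot have $c_{xt}>0$, for then $\lambda\le d(v)+b+1<4M$. By conservation at $x$, the flow $f$ uses $z\to x$. So $d(u)\le d(z)\le d(x)$, and
$$\Gamma\le d(x)-d(v)\le b(1-p(v)).$$
If $g$ used $y\to v$, then (4) would give $\Gamma\le b(1-p(b_1))$, and (3) would give $\lambda\le4M$. So $g_{yv}=0$, and $g_{uv}\ge g_{vx}\ge c_{vx}$. Now (5) yields $c_{wu}>0$.

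By (5), the hypothesis of one claim holds, and hence the hypotheses of both do. Since $g_{uv}>0$, we have $p(u)\le p(v)$. Therefore
$$\Gamma\le b(1-p(v))\le b(1-p(u))\le b(1-\Gamma).$$
This gives $\Gamma\le\gamma$, and (3) gives $\lambda\le4M+\gamma$. ∎

**Proof of Theorem 5.** Let $A$ and $A'$ be acyclic. In $B_2$, replace $s\to b_1$ by $A$ and $a_1\to t$ by $A'$.

The only route of $B_2$ with a backward edge is $s\to b_1\leftarrow a_1\to t$. On it, (2) is at most $\beta(A)+\beta(A')$. On the other routes, (2) is at most $\max(\beta(A),\beta(A'))$.

Conversely, take optimal normal witnesses on $A$ and $A'$, scaled so that $|g|-|f|=1$ in each. Put
$$p(a_1)=0,\quad p(b_1)=1,\quad d(a_1)=d(b_1)=\beta(A),\quad d(t)=\beta(A)+\beta(A').$$
Give the bridge $f_e=1$ and $g_e=0$. Conservation then gives $f_e=g_e$ on both access edges, where $\Delta_ep=0\le\Delta_ed$. This is a witness, so the new graph has Braess ratio $\beta(A)+\beta(A')$.

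Positive integers are realized by the graphs $B_k$. Let $\xi\ge30q^2$ be a multiple of $1/q$, and choose $0\le j<q$ such that $\xi+j/q$ is an integer. By Theorem 4, $\beta(F_q)=4q+49-1/q$. So $\xi-j\beta(F_q)$ is an integer, and it is positive because $(q-1)(4q+49)<30q^2$. Closure under addition concludes the proof. ∎

### A.4 Proofs of Section 5

**Proof of Theorem 6.** We have $\beta(G_0)=z(G_0)=1$. We show that
$$\beta(G_{n+1})\ge5\beta(G_n),\qquad z(G_{n+1})\le4z(G_n)+11 .$$
These inequalities give $\beta(G_n)\ge5^n$ and $z(G_n)\le(14\cdot4^n-11)/3<5\cdot4^n$.

*(Braess ratio.)* Take a normal witness on $G_n$ of ratio $\lambda=\beta(G_n)$, scaled so that $|g|=m$ and $|f|=m-1$. On $K$, put $p=0$ on $x$ and all $a_i$, and $p=1$ on $y$ and all $b_i$. Put $d(a_i)=d(b_i)=i\lambda$ and $d(x)=d(y)=2\lambda$. Define the flows as follows.

| Edges | $g_e$ | $f_e$ |
|---|---|---|
| steps other than $a_2\to b_3$ | $m$ | $m-1$ |
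| $a_2\to b_3$ | $(m+1)m$ | $(m+1)(m-1)$ |
| $a_1\to b_1,\ x\to b_2,\ a_4\to b_4$ | $0$ | $1$ |
| $a_2\to y,\ y\to x,\ a_3\to b_3$ | $0$ | $m+1$ |
| $a_3\to x$ | $m$ | $0$ |
| $s\to a_1,\ b_1\to y,\ y\to t,\ b_2\to t,\ x\to a_4,\ b_4\to t$ | $m$ | $m$ |
| $s\to a_2,\ b_3\to t$ | $(m+1)m$ | $(m+1)m$ |
| $s\to a_3$ | $2m$ | $2m$ |

Both flows are conserved, and $|g|=|f|+1$. Each step carries a copy of the witness on $G_n$, with flows multiplied by $m+1$ on $a_2\to b_3$. Among the other edges:

- those with $g_e=0$ have $\Delta_ed=0$;
- the edge $a_3\to x$ has $\Delta_ed<0=\Delta_ep$;
- those with $f_e=g_e$ have $\Delta_ep=0\le\Delta_ed$.

We obtain a normal witness of ratio $5\lambda$.

*(Zigzags.)* Put $\zeta=z(G_n)$. By Lemma 3, it suffices to bound the ratio of a normal aligned witness on $G_{n+1}$. Its restriction to a step with $g_e>f_e$ is an aligned witness on $G_n$. By Lemmas 1 and 2, $\Delta_ed\le\zeta\Delta_ep$ there. So (2) holds on $K$ with coefficient $\zeta$ on the steps.

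A route of $K$ has at most 11 edges. If an alternating route does not traverse all five steps forward, then $d(t)\le4\zeta+11$. Otherwise, it begins with $s\to b_1\leftarrow a_1\to b_2\leftarrow x$ and ends with $a_3\to b_4\leftarrow a_4\to t$. In that case $f$ uses $x\to b_2$, while $g$ uses $b_1\to y$ and $x\to a_4$.

Both flows therefore visit $x$. By alignment, both potentials are monotone on one of the two edges entering $x$.

- If this edge is $y\to x$, then $p(b_1)\le p(y)\le p(x)\le p(a_4)$. The first and last steps together contribute at most $\zeta$ to (2), so $d(t)\le4\zeta+11$.
- If it is $a_3\to x$, the beginning of the route gives $d(a_3)\le d(x)\le2\zeta$. The end of the route gives $d(t)\le d(a_3)+2\zeta\le4\zeta$. ∎

**Proof of Theorem 7.** Since $f$ is not maximum, there is an augmenting route: its forward edges are unsaturated and its backward edges are used by $f$. Choose such a route $Q$ with the fewest forward edges. Let $H$ be the union of $Q$ and the support of $f$. As in Lemma 2, $H$ is a union of $st$-paths.

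Let $e$ be a forward edge of $Q$. Suppose that a path of $H$ leads from the part of $Q$ after $e$ to the part before $e$. Then some subpath with no inner vertex on $Q$ does so too. This subpath is not a forward edge of $Q$, so it lies in the support of $f$. Traversing it backward gives an augmenting route with fewer forward edges, a contradiction.

Consequently, any non-empty set of forward edges, no two of which lie on a common path of $H$, is the set of steps of a zigzag. It has at most $z(G)$ elements.

Order the forward edges by reachability in $H$. By Dilworth's theorem [8], a finite poset whose antichains have at most $z(G)$ elements is a union of at most $z(G)$ chains. So the forward edges are covered by $st$-paths $P_1,\dots,P_j$ with $j\le z(G)$.

The vector $P_1+\dots+P_j-\chi_Q$ is a non-negative integer flow of value $j-1$. Since $G$ is acyclic, it is a sum of $st$-paths $R_1,\dots,R_{j-1}$. Finally, $f+\delta\chi_Q$ is feasible for small $\delta>0$. ∎
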